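# Online Reinforcement Learning With and Without the Optimal Value

Claude

*Autonomous unpublished manuscript*

## Abstract

Knowing the optimal value $V^*$ removes the cost of online model selection, turning a regret of order $R^2\sqrt T$ into $R\sqrt T$. We ask the converse question: over all problem classes and all ways of using this number, what is the most it can buy? We answer it up to constant factors. We give a meta-algorithm that converts any learner supplied with an estimate of $V^*$ into one supplied with nothing, and we construct problems on which no conversion does better. When rewards have Gaussian noise and an unknown offset, exact knowledge of $V^*$ can lower the minimax regret from $R^{3/2}\sqrt T$ to $R\sqrt T$, or from $T^{2/3}$ to $T^{5/8}$, and no further. When $R$ depends on the instance, the worst-case cost of losing $V^*$ is cubic in $R$, up to logarithms. In contrast, knowing the gap to a baseline policy class up to constant relative error improves a $\sqrt T$ minimax rate by at most a constant factor.

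## 1 INTRODUCTION

An agent that is told $V^*$ can see how far it is from optimal, though not how to improve. Lee et al. (2021) showed how useful this is for model selection in reinforcement learning (RL). Suppose the best of several base algorithms has regret $R\sqrt T$. Their meta-algorithm has regret of order $RT^{2/3}$ without $V^*$, and $R\sqrt T$ with it. Other methods reach $R^2\sqrt T$ without $V^*$, and this square is unavoidable. Lee et al. also analyze fast estimators of $V^*$ and of the gaps between policy classes, and ask whether such estimators exist.

We take up the complementary question. Suppose the estimate comes for free. How much can it help, whatever is done with it?

One might expect that $V^*$ is good only for rejecting wrong models. The following informal example shows otherwise. There are $K$ doors with known prizes, evenly spaced in $[\Delta,2\Delta]$. One unknown door is open, and it beats a default action by its prize. Rewards have unit noise, so finding that door costs regret of order $K/\Delta$. A learner that knows $V^*$ can first play the default action $K^{2/3}/\Delta^2$ times. This measures the missing prize to within about $\Delta/K^{1/3}$ and leaves about $K^{2/3}$ doors to try. Its regret is of order $K^{2/3}/\Delta$, and no model selection is involved.

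**Our contributions.** We show that this example, combined with model selection, exhausts the power of $V^*$. Section 4 gives a black-box meta-algorithm that dispenses with the side information. Section 5 bounds its expected regret for every polynomial regret rate from $\sqrt T$ upward and every polynomial estimation rate, with no logarithmic factors. Section 6 proves a matching lower bound. The results also separate the two kinds of side information studied by Lee et al.: within a single class, an accurate value estimate can be worth a polynomial factor, while a gap estimate with multiplicative error is worth a constant.

## 2 RELATED WORK

**Learning with a Known Optimal Value.** Access to $V^*$ has been used for model selection in RL (Modi et al., 2020; Lee et al., 2021), for adaptation to smoothness (Locatelli and Carpentier, 2018), and for bounded regret in finite bandits (Bubeck et al., 2013). Together with the lower bounds of Marinov and Zimmert (2021) and Zhu and Nowak (2022), the model selection results show that $V^*$ can be worth a square. Kong et al. (2020), Lee et al. (2023) and Maiti et al. (2026) study the cost of estimating it. In convex optimization, Hazan and Kakade (2019) remove the optimal value from one particular method, the Polyak step size. We know of no earlier tight limit on what $V^*$ can contribute to regret.

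**Corralling Methods.** The direct way to remove $V^*$ is to treat each guess as a base algorithm and combine the guesses (Agarwal et al., 2017; Cutkosky et al., 2020; Pacchiano et al., 2020). At precision $T^{-1/2}$ there are $\sqrt T$ guesses, so a $\sqrt T$ rate becomes $\widetilde O(T^{3/4})$. Our method keeps the $\sqrt T$ rate.

We borrow several ingredients. Our stopping test is the known-$V^*$ test of Lee et al., applied to a guess. Summarizing a run by a mixture of its policies follows Hadiji (2019) and Zhu and Nowak (2022). Lemma 3 is a version of the unbalanced bandit bound of Lattimore (2015), and the change of measure in Theorem 2 follows his lower bound. The new parts are the multiscale search over guesses, its analysis, and the class of problems on which it is optimal.

## 3 SETTING

Let $\mathcal M$ be an episodic MDP with a fixed initial distribution. Rewards are scaled so that every policy has value $V^\pi\in[0,1]$, and $V^*=\sup_\pi V^\pi$. In episode $t$ the learner plays $\pi_t$ and observes the trajectory and a return $g_t=V^{\pi_t}+\epsilon_t$. The noise $\epsilon_t$ is conditionally centered and 1-sub-Gaussian, which covers bounded rewards as well as Gaussian bandits. We write
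$$\mathrm{Regret}_T=\sum_{t\le T}(V^*-V^{\pi_t}).$$
A *mixture* draws a policy from a finite list at the start of the episode. Its return is sub-Gaussian with variance proxy at most $2$.

Fix a regret exponent $\beta\in[1/2,1)$ and an estimation exponent $\alpha\ge1-\beta$. The symbol $\lesssim$ hides constants depending only on $\alpha$ and $\beta$. An *informed* algorithm $\mathcal A(n,v)$ receives a horizon $n$ and a hint $v\in\mathbb R$, and then plays $n$ episodes. An *uninformed* algorithm receives no hint.

**Definition 1.** Let $R\ge1$ and $0<\mathcal V\le R$. A hint is *valid* if $|v-V^*|\le\mathcal Vn^{-\alpha}$. We say that $\mathcal A$ is *$(R,\mathcal V)$-compatible* with $\mathcal M$ if, for every $n$ and every valid hint, $\mathcal A(n,v)$ has $\mathrm{Regret}_n\le Rn^\beta$ with probability at least $9/10$.

Nothing is promised for invalid hints. The error $\mathcal Vn^{-\alpha}$ has the form used in Assumption 2 of Lee et al. An algorithm that expects a stream of improving estimates is covered, since it can be fed the constant stream $v$. The restrictions $\alpha\ge1-\beta$ and $\mathcal V\le R$ exclude no algorithm, because compatibility is preserved when the tolerance shrinks.

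The guarantee must hold at every horizon. To see why, take $n$ noiseless actions with known prizes evenly spaced in $[1/2,1]$, of which only one pays. A hint within $n^{-1/2}$ leaves $O(\sqrt n)$ actions to try, while the uninformed regret at horizon $n$ is $\Omega(n)$.

**Problem Statement.** We are given informed algorithms $\mathcal A_i$ with nominal coefficients $(R_i,\mathcal V_i)$ for $i\in[L]$, where $L$ may be infinite. We want one uninformed algorithm with a good guarantee whenever any $\mathcal A_i$ is compatible. The case $L=1$ concerns minimax regret over a class. Taking all the $\mathcal A_i$ equal, with $R_i$ doubling, concerns an algorithm whose coefficient depends on the instance.

The answer involves the quantities
$$q=\frac{1+\alpha}{1-\beta},\qquad \gamma=\frac{q-2}{q-1},\qquad W_i=\frac{R_i^q}{\mathcal V_i}.$$
They satisfy $q\ge3$, $\gamma\in[1/2,1)$, $W_i\ge1$, and
$$(1-\gamma)(q-2)=\gamma,\qquad (1-\beta)(q-2)=\alpha+2\beta-1. \tag{1}$$
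In the central case $\alpha=\beta=1/2$, we have $q=3$ and $\gamma=1/2$.

## 4 APPROACH

### 4.1 Algorithm

Guess-Probe-Commit (GPC) takes target coefficients $0<F_1\le F_2\le\cdots$. It aims for regret of order $F_iT^\gamma$ when $\mathcal A_i$ is compatible. It maintains an incumbent policy $\bar\pi$ and an estimate $u$ of that policy's value. In each epoch it tries guesses of $V^*$ around $u$, and then runs a bandit algorithm over the resulting policies.

> **Algorithm 1: Guess-Probe-Commit**
>
> Set $u_0=0$ and let $\bar\pi_0$ be any policy. Put $N_j=2^j$ and $h_{i,j}=F_iN_j^{\gamma-1}$. For epochs $j=1,2,\dots$:
>
> 1. Start a pool containing $\bar\pi_{j-1}$, with label $N_j^{-1/2}$.
> 2. **Guess.** For each $i$ and each $\Delta\in\{1,\frac12,\frac14,\dots\}$ with $\Delta\ge h_{i,j}$, set $n=\lceil (R_i/\Delta)^{1/(1-\beta)}\rceil$ and $s=\mathcal V_in^{-\alpha}$. List all $v\in u_{j-1}+s\mathbb Z$ with $|v-u_{j-1}|\le16\Delta$.
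> 3. **Probe.** For each listed $(i,\Delta,v)$, run a fresh copy of $\mathcal A_i(n,v)$. Stop it early if its shortfall $\sum_t(v-g_t)$ exceeds $5\Delta n$. Add the uniform mixture of the policies it played to the pool, with label $\Delta$.
> 4. **Commit.** For $N_j$ episodes, play a pool member with the largest index. A member $b$ with label $\Delta_b$ and average return $\hat\mu_b(k)$ after $k$ plays has index
> $$I_b(k)=\hat\mu_b(k)+\frac1{k\Delta_b}-\Delta_b,\qquad I_b(0)=\infty.$$
> 5. Let $\bar\pi_j$ be the uniform mixture of the $N_j$ plays in step 4. Let $u_j$ be their average return, clipped to $[0,1]$.

The standing assumptions give, for every probe,
$$R_in^\beta\le\Delta n,\qquad s\le\Delta,\qquad 1/\Delta\le\sqrt n\le\Delta n. \tag{2}$$

### 4.2 Statistical test on the shortfall

A guess $v$ is a promise about returns, and the test in step 3 holds the probe to it. A wrong guess may cause arbitrarily bad play, but the probe is stopped once it has fallen $5\Delta n$ behind its promise.

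The saving over a single fine grid comes from the scales $\Delta$. If $V^*$ is far above the incumbent, a short run is enough to make progress, and a short run tolerates a coarse hint. A fine grid is therefore needed only near $u$. All coarse scales are revisited in every epoch, so an unlucky probe can be corrected later. This is why no union bound over epochs is needed.

## 5 MAIN RESULT

We begin with the two properties of the test.

**Lemma 1.** *Run any algorithm for at most $n$ episodes, stopping as soon as $\sum_t(v-g_t)>B$, where $B\ge0$. Let $\tau$ be the number of episodes played.*

*(a) The expected regret is at most $|V^*-v|\,\mathbb E\tau+B+3\sqrt n$.*

*(b) Suppose the algorithm is $\mathcal A(n,v)$, where $\mathcal A$ is $(R,\mathcal V)$-compatible, $v$ is valid, and $B\ge5Rn^\beta$. Then, with probability at least $7/8$, the test never fires and the regret is at most $Rn^\beta$.*

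**Theorem 1.** *Suppose the targets satisfy*
$$\sum_{i\in[L]}\frac{W_i}{F_i^{\,q-2}}\le F_1. \tag{3}$$
*If $\mathcal A_i$ is $(R_i,\mathcal V_i)$-compatible with $\mathcal M$, then GPC satisfies, for every $T$,*
$$\mathbb E\,\mathrm{Regret}_T\lesssim F_i\,T^\gamma .$$

Theorem 2 shows that condition (3) is also necessary, up to constants. For $L=1$ the best target is $F_1=W_1^{1/(q-1)}$. When $\alpha=\beta=1/2$, this gives regret $R\sqrt{R/\mathcal V}\cdot\sqrt T$. Thus a hint that is only as accurate as the learner's own average regret is worth a constant factor. Each further factor of four in precision is worth at most a factor of two. Table 1 lists the main special cases.

| Side information | Informed regret | Worst-case uninformed regret |
|---|---|---|
| Exact $V^*$, unknown offset | $R\sqrt T$ | $\Theta(R^{3/2}\sqrt T)$ |
| Exact $V^*$, unknown offset | $R(\mathcal M)\sqrt T$ | $R(\mathcal M)^3\sqrt T$, up to logarithms of $R(\mathcal M)$ |
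| Exact $V^*$, unknown offset | $T^\beta$ | $\Theta(T^{(4\beta-1)/(2\beta+1)})$ |
| $V^*\pm\mathcal V/\sqrt T$, with $1\le\mathcal V\le R$ | $R\sqrt T$ | $\Theta(R^{3/2}\mathcal V^{-1/2}\sqrt T)$ |
| $V^*\pm T^{-\alpha}$, with $\alpha\ge1/2$ | $\sqrt T$ | $\Theta(T^{2\alpha/(2\alpha+1)})$ |
| A gap, to constant relative error | $R\sqrt T$ | $O(R\sqrt T)$ |

*Table 1: The last column is the best uninformed guarantee on the least favorable class that admits the informed guarantee.*

### 5.1 Proofs

We use two standard consequences of Ville's inequality. Let $S_t$ be a martingale with $S_0=0$ and conditionally sub-Gaussian increments of variance proxy $\sigma^2$. For $x,y>0$,
$$\mathbb P(\exists t:S_t>x+yt)\le e^{-2xy/\sigma^2},\qquad \mathbb P\Big(\max_{t\le n}S_t>x\Big)\le e^{-x^2/(2n\sigma^2)}. \tag{4}$$
The second bound gives $\mathbb E\max_{0\le t\le n}S_t\le2\sigma\sqrt n$. We also need two lemmas, proved in Appendix A.

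**Lemma 2.** *Under (3), the probes of epoch $j$ satisfy*
$$\sum\Delta n\lesssim F_1N_j^\gamma,\qquad \sum\frac1\Delta\lesssim F_1N_j^\gamma,\qquad\sum n\lesssim N_j .$$

**Lemma 3.** *Fix a finite pool with values $\mu_b\in[0,1]$ and labels $\Delta_b\in(0,1]$. Over $N$ episodes, the index rule satisfies, for every member $a$,*
$$\mathbb E\sum_{t\le N}(\mu_a-V^{\pi_t})\le2N\Delta_a+3\sum_b\frac1{\Delta_b}.$$

#### 5.1.1 Proof of Lemma 1

Let $X_t$ be the shortfall after $t$ episodes and let $S_t$ be the sum of the noise terms. Then
$$\mathrm{Regret}_t=t(V^*-v)+X_t+S_t .$$

For (a), apply this identity at $t=\tau-1$, where $X_t\le B$. The noise contributes at most $2\sqrt n$ in expectation, and the last episode costs at most $1\le\sqrt n$.

For (b), consider the uninterrupted run. With probability at least $9/10-e^{-9/2}>7/8$, its regret is at most $Rn^\beta$ and $-S_t\le3\sqrt n$ for all $t\le n$. Regret is nondecreasing in $t$, so on this event
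$$X_t\le Rn^\beta+\mathcal Vn^{1-\alpha}+3\sqrt n\le5Rn^\beta\le B\qquad\text{for all }t\le n. \qquad\blacksquare$$

#### 5.1.2 Proof of Theorem 1

Fix a compatible $\mathcal A_i$. Condition (3) gives $F_1^{q-1}\ge W_1\ge1$, and so
$$N_j^{-1/2}\le h_{1,j}\le h_{i,j}.$$
Define $D_j=V^*-V^{\bar\pi_j}$ and $e_j=|V^*-u_j|$. Both lie in $[0,1]$. The commit phase of epoch $j$ has regret $N_jD_j$. Its average return is $V^*-D_j$ plus an average of $N_j$ noise terms. Hence
$$\mathbb Ee_j\le\mathbb ED_j+\sqrt{2/N_j}. \tag{5}$$
This bound also holds trivially for $j=0$.

*Step 1: the error of the incumbent contracts.* We claim that
$$\mathbb ED_j\le\tfrac12\mathbb ED_{j-1}+Ch_{i,j} \tag{6}$$
for a constant $C\ge1$ depending only on $\alpha$ and $\beta$. This is immediate if $h_{i,j}>1$.

Otherwise, condition on the history before epoch $j$. Let $\Delta$ be the smallest power of two that is at least $\max\{h_{i,j},e_{j-1}/16\}$. Then $\Delta\le1$, so this scale is used for $\mathcal A_i$, and
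$$\Delta\le2h_{i,j}+e_{j-1}/8 .$$
Since $|V^*-u_{j-1}|\le16\Delta$, one of the guesses at this scale is within $s$ of $V^*$ and is therefore valid. By Lemma 1(b) and (2), with probability at least $7/8$ its probe adds a policy of value at least $V^*-\Delta$ to the pool.

Now condition on the pool. Apply Lemma 3 with $a$ equal to that policy if the probe succeeded, and with $a=\bar\pi_{j-1}$ if it did not. Lemma 2 gives $\sum_b1/\Delta_b\lesssim N_jh_{1,j}$. Averaging over the probes,
$$\mathbb E[D_j\mid\text{history}]\le3\Delta+\tfrac18D_{j-1}+C'h_{1,j}\le\tfrac38e_{j-1}+\tfrac18D_{j-1}+(C'+6)h_{i,j}.$$
Taking expectations and using (5) proves (6).

Because $\gamma\ge1/2$, we have $h_{i,j-1}\le\sqrt2\,h_{i,j}$. The ratio $x_j=\mathbb ED_j/h_{i,j}$ therefore satisfies $x_j\le x_{j-1}/\sqrt2+C$, with $x_0\le1$. It follows that
$$\mathbb ED_j\lesssim h_{i,j},\qquad\mathbb Ee_j\lesssim h_{i,j}. \tag{7}$$

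*Step 2: summing the regret.* Every guess in epoch $j$ has $|V^*-v|\le e_{j-1}+16\Delta$. By Lemma 1(a) and (2), its probe has conditional expected regret at most $ne_{j-1}+24\Delta n$. By Lemma 2 and (7), the expected regret of the whole epoch is at most a constant times
$$N_j\,\mathbb Ee_{j-1}+F_1N_j^\gamma+N_j\,\mathbb ED_j\lesssim F_iN_j^\gamma .$$
Epoch $j$ contains at least $2^j$ episodes, so the first $T$ episodes lie in epochs $j\le1+\log_2T$. Summing the geometric series completes the proof. $\blacksquare$

### 5.2 Applications

The proofs for this subsection are in Appendix B.

**Exact Knowledge of $V^*$.** Without some restriction, the digits of an exact real number could spell out an optimal policy. A mild condition rules this out. Suppose the last reward of each episode carries independent $\mathcal N(0,\sigma^2)$ noise, for a fixed $\sigma\in(0,1]$. Let $\mathcal M+c$ denote $\mathcal M$ with a constant $c$ added to that reward, which leaves the regret of every policy unchanged. We ask that the informed learner work for any such offset.

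**Corollary 1.** *Suppose that, for every $\mathcal M$ in a class, every $|c|\le1$ and every $n$, an algorithm told the exact optimal value of $\mathcal M+c$ has expected regret at most $R(\mathcal M)n^\beta$ on it, where $R(\mathcal M)\ge1$.*

*(a) If $R(\mathcal M)\le R$ throughout the class, some uninformed algorithm has expected regret*
$$O\big(R^{3/(2\beta+1)}\,T^{(4\beta-1)/(2\beta+1)}\big).$$

*(b) If $\beta=1/2$, some uninformed algorithm, which does not know $R(\cdot)$, has expected regret*
$$O\big(R(\mathcal M)^3\log^2(2R(\mathcal M))\,\sqrt T\big).$$

*The constants depend only on $\beta$ and $\sigma$.*

In particular, under this condition $V^*$ can never make a $\sqrt T$ rate attainable where it was not. It can reduce $T^{2/3}$ to $T^{5/8}$ at best.

**Gap Estimates.** Lee et al. also consider estimating the gap $G=V^*-V^*_\Pi$, where $V^*_\Pi$ is the best value in a simpler policy class $\Pi$. Their Assumption 1 allows an error of $G/\kappa$, for a constant $\kappa>1$, plus a vanishing term. As in their setting, assume a baseline learner that plays policies in $\Pi$. We require its regret against $V^*_\Pi$ over any given horizon $n$ to be at most $R\sqrt n$ with probability at least $0.99$, where $R\ge1$.

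**Corollary 2.** *Suppose that, for every $n$ and every estimate with $|\hat G-G|\le G/\kappa$, an algorithm given $(n,\hat G)$ has regret at most $R\sqrt n$ with probability at least $0.95$. Then some uninformed algorithm has expected regret $O(\kappa^{3/2}R\sqrt T)$.*

**Ordinary Model Selection.** An algorithm that ignores its hint and has regret at most $R_i\sqrt n$ with probability $9/10$ is $(R_i,R_i)$-compatible for $\alpha=\beta=1/2$. Condition (3) then reads $\sum_iR_i^2/F_i\le F_1$. This is the trade-off of Cutkosky et al. (2020), obtained here in expectation and without logarithmic factors. The price is that GPC restarts its base algorithms and stores their policies.

## 6 LOWER BOUNDS

The next result shows that Theorem 1 cannot be improved, even by a learner designed for the class at hand.

**Theorem 2.** *Let $1\le\mathcal V_i\le R_i$ and $R_{i+1}\ge2R_i$. There are classes $\mathcal C_i$, $i\in[L]$, of one-state, one-step MDPs on a common countable action set with the following properties.*

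*(a) A single informed algorithm has expected regret $\lesssim R_in^\beta$ on every $\mathcal M\in\mathcal C_i$, for every $i$, every $n$ and every hint within $\mathcal V_in^{-\alpha}$ of $V^*$. It uses the hint and the returns only through $v-g_t$. If $\alpha\le1/2$, all returns have unit Gaussian noise.*

*(b) Suppose that at some horizon $T$ an uninformed algorithm has expected regret at most $F_iT^\gamma$ on $\mathcal C_i$ for every $i$, where $F_i>0$. Then*
$$\sum_{i:\ 64F_i\le T^{1-\gamma}}\frac{W_i}{F_i^{\,q-2}}\le8\cdot16^{\,q-2}F_1 .$$

If the targets are met at arbitrarily large horizons, part (b) shows that a constant multiple of them satisfies (3). For $L=1$, the uninformed minimax regret is of order $W_1^{1/(q-1)}T^\gamma$ at every large $T$.

The algorithm in part (a) is unaffected by offsets, so taking $\alpha=1/2$ and $\mathcal V_i=1$ puts us in the setting of Corollary 1. Part (a) of that corollary is therefore tight. For part (b), take $\beta=1/2$ and $R_i=2^i$, so that $W_i=8^i$. Since $\sum_i1/i$ diverges, no uninformed algorithm has regret $O\big(R(\mathcal M)^3\log(2R(\mathcal M))\sqrt T\big)$ on these classes.

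## 7 CONCLUSION

We determined the largest possible benefit of knowing the optimal value, for polynomial regret rates of at least $\sqrt T$. At the $\sqrt T$ rate it has two sources. Locating the optimum accounts for a power $3/2$ of the regret coefficient, and model selection accounts for a square. The two compound to a cube.

Our extremal classes are constructed so that the size of a prize says where it is. We do not claim a polynomial gain for tabular or linear MDPs. Whether such a gain can occur for a linear bandit with a suitable action set remains open.

## References

- A. Agarwal, H. Luo, B. Neyshabur, R. Schapire. Corralling a band of bandit algorithms. COLT, 2017.
- S. Bubeck, V. Perchet, P. Rigollet. Bounded regret in stochastic multi-armed bandits. COLT, 2013.
- A. Cutkosky, A. Das, M. Purohit. Upper confidence bounds for combining stochastic bandits. arXiv:2012.13115, 2020.
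- H. Hadiji. Polynomial cost of adaptation for X-armed bandits. NeurIPS, 2019.
- E. Hazan, S. Kakade. Revisiting the Polyak step size. arXiv preprint, 2019.
- W. Kong, E. Brunskill, G. Valiant. Sublinear optimal policy value estimation in contextual bandits. AISTATS, 2020.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- J. N. Lee, A. Pacchiano, V. Muthukumar, W. Kong, E. Brunskill. Online model selection for reinforcement learning with function approximation. AISTATS, 2021. arXiv:2011.09750.
- J. N. Lee, W. Kong, A. Pacchiano, V. Muthukumar, E. Brunskill. Estimating optimal policy value in general linear contextual bandits. arXiv:2302.09451, 2023.
- A. Locatelli, A. Carpentier. Adaptivity to smoothness in X-armed bandits. COLT, 2018.
- A. Maiti, Y. Xu, K. Jamieson. On the power of adaptivity for ε-best arm identification in linear bandits. arXiv:2605.15663, 2026.
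- T. Marinov, J. Zimmert. The Pareto frontier of model selection for general contextual bandits. NeurIPS, 2021.
- A. Modi, N. Jiang, A. Tewari, S. Singh. Sample complexity of reinforcement learning using linearly combined model ensembles. AISTATS, 2020.
- A. Pacchiano, C. Dann, C. Gentile, P. Bartlett. Regret bound balancing and elimination for model selection in bandits and RL. arXiv:2012.13045, 2020.
- Y. Zhu, R. Nowak. Pareto optimal model selection in linear bandits. AISTATS, 2022.

## A OMITTED PROOFS

### A.1 Proof of Lemma 2

Since $s\le\Delta$, a pair $(i,\Delta)$ has at most $33\Delta/s$ guesses. Also $n\le2(R_i/\Delta)^{1/(1-\beta)}$. The pair therefore contributes at most
$$33\,\Delta^2n^{1+\alpha}/\mathcal V_i\lesssim W_i\Delta^{2-q}$$
to $\sum\Delta n$. Because $q-2\ge1$, the sum of $\Delta^{2-q}$ over the scales $\Delta\ge h_{i,j}$ is at most $2h_{i,j}^{2-q}$. By (1) and (3),
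$$\sum\Delta n\lesssim\sum_iW_ih_{i,j}^{2-q}=N_j^\gamma\sum_i\frac{W_i}{F_i^{q-2}}\le F_1N_j^\gamma .$$
The second claim follows from $1/\Delta\le\Delta n$. It shows in particular that the pool is finite. The third claim follows from $\Delta\ge h_{1,j}=F_1N_j^{\gamma-1}$. $\blacksquare$

### A.2 Proof of Lemma 3

Draw the returns of each pool member in advance. Let $S_b(k)$ be the sum of the first $k$ noise terms of member $b$, which have variance proxy $2$. Define
$$Z=\sup_{k\ge1}\big(\mu_a-I_a(k)\big)_+,\qquad Y_b=\sup_{k\ge0}\big(S_b(k)-k\Delta_b\big).$$
The event $Z>\Delta_a+y$ requires $-S_a(k)>1/\Delta_a+yk$ for some $k$. By (4), it has probability at most $e^{-y/\Delta_a}$, so $\mathbb EZ\le2\Delta_a$. Likewise $\mathbb P(Y_b>x)\le e^{-x\Delta_b}$, so $\mathbb EY_b\le1/\Delta_b$.

Suppose $b$ is played $k+1$ times in total, with $k\ge1$. At its last play its index was at least that of $a$, so $I_b(k)\ge\mu_a-Z$. Multiplying by $k$ and charging $1$ for the last play gives
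$$(k+1)(\mu_a-\mu_b)\le kZ+\frac1{\Delta_b}+Y_b+1 .$$
This inequality also holds for $k=0$. Sum it over the members played, take expectations, and use $1\le1/\Delta_b$. $\blacksquare$

### A.3 Proof of Theorem 2

**The classes.** The actions are a default action $0$ and a set of doors. For each $i\in[L]$ and each scale $\Delta\in\{\frac14,\frac18,\dots\}$, there are
$$K_i(\Delta)=\lceil W_i\Delta^{3-q}\rceil\le2W_i\Delta^{3-q}$$
doors of *type* $i$. Their prizes are $\Delta(1+m/K_i(\Delta))$ for $0\le m<K_i(\Delta)$. Write $p_b$ for the prize of door $b$.

In $\mathcal M_0$, action $0$ has mean $\frac12$ and every door $b$ is *closed*, with mean $\frac12-p_b$. The instance $\mathcal M_a$ differs only in that door $a$ is *open*, with mean $\frac12+p_a$. Doors have unit Gaussian noise. Action $0$ has unit Gaussian noise if $\alpha\le1/2$, and is noiseless otherwise. The class $\mathcal C_i$ consists of $\mathcal M_0$ and all $\mathcal M_a$ with $a$ of type $i$.

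**Proof of (b).** For each $i$ in the sum, let $\Delta_i$ be the power of two in $[8F_iT^{\gamma-1},16F_iT^{\gamma-1})$. Then $\Delta_i\le1/4$. Take a door $a$ of type $i$ and scale $\Delta_i$, and let $T_a$ be its number of plays.

In $\mathcal M_0$, each play of $a$ costs at least $\Delta_i$. In $\mathcal M_a$, every other play does. Markov's inequality gives
$$\mathbb P_0(T_a\ge T/2)\le\tfrac14,\qquad\mathbb P_a(T_a<T/2)\le\tfrac14 .$$
By Pinsker's inequality, $\mathrm{KL}(\mathbb P_0\|\mathbb P_a)\ge1/2$. By the chain rule, this divergence equals $2p_a^2\,\mathbb E_0T_a$. Hence
$$p_a\,\mathbb E_0T_a\ge\frac1{4p_a}\ge\frac1{8\Delta_i}.$$
Summing these contributions to the regret in $\mathcal M_0$ and using (1),
$$F_1T^\gamma\ge\frac18\sum_iW_i\Delta_i^{2-q}\ge\frac{T^\gamma}{8\cdot16^{q-2}}\sum_i\frac{W_i}{F_i^{q-2}} .$$

**Proof of (a).** We first construct an algorithm that succeeds with probability $9/10$. Let $X_t$ be the sum of $v-g$ over the first $t$ plays of action $0$. Define
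$$\tau_k=\min\{t:X_t\ge20R_kn^\beta\},\qquad P_k=\frac{X_{\tau_k}}{\tau_k},\qquad r_k=\frac{5\mathcal V_kn^{1-\alpha}}{\tau_k}.$$
The algorithm runs stages $k=1,2,\dots$ until its $n$ episodes are used. Stage $k$ is as follows.

1. Play action $0$ until it has been played $\tau_k$ times in total.
2. Shortlist the doors $b$ of type $k$ with $|p_b-P_k|\le r_k$.
3. Try the shortlisted doors in turn. Leave a door once the sum of $v-g-P_k/2$ over its plays exceeds $10/P_k$.

If all stages are exhausted, it plays action $0$.

Fix $\mathcal M\in\mathcal C_i$ and a hint with $|v-V^*|\le\mathcal V_in^{-\alpha}$. Put $Q=v-\frac12$ and draw all returns in advance. By (4), with probability at least $1-2e^{-8}$,
$$|X_t-tQ|\le4n^{1-\alpha}\qquad\text{for all }t\le n. \tag{8}$$
(When $\alpha>1/2$, the left side is zero.) Condition on returns of action $0$ that satisfy (8). This fixes the shortlists. For every $k$ with $\tau_k\le n$,
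$$P_k\ge20R_kn^{\beta-1},\qquad|Q-P_k|\le\tfrac45r_k,\qquad\frac{r_k}{P_k}\le\frac{\mathcal V_kn^{1-\alpha-\beta}}{4R_k}\le\frac14 . \tag{9}$$

*Step 1: the algorithm is unlikely to pass stage $i$.* In $\mathcal M_0$, (8) gives $X_t\le5\mathcal V_in^{1-\alpha}\le5R_in^\beta$ for all $t\le n$, so $\tau_i>n$.

In $\mathcal M_a$, suppose $\tau_i\le n$. Then $|Q-p_a|=|v-V^*|\le r_i/5$. By (9), $|p_a-P_i|\le r_i$, so the open door is shortlisted. The sum monitored for that door has drift at most $-P_i/4$. By (4), it ever exceeds $10/P_i$ with probability at most $e^{-5}$.

*Step 2: closed doors are cheap.* Consider a closed door $b$ shortlisted in stage $k$. By (9), the mean of $v-g$ on this door is
$$Q+p_b\in[\tfrac32P_k,\tfrac52P_k].$$
Also $P_k\le\frac43p_b<1$. The monitored sum has drift at least $P_k$. So for $t\ge20/P_k^2$, the door survives $t$ plays with probability at most $e^{-tP_k^2/8}$. Its expected number of plays is $O(P_k^{-2})$. Charging $Q+p_b$ per play, its expected charge is $O(1/P_k)$.

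Shortlisted prizes lie in $[\frac34P_k,\frac54P_k]$, so they belong to at most two scales, each comparable to $P_k$. By (9), the length of the shortlist is at most a constant times
$$1+\frac{r_k}{P_k}W_kP_k^{3-q}\le1+R_k^{q-1}n^{1-\alpha-\beta}P_k^{3-q}.$$
Now use $P_k\ge R_kn^{\beta-1}$ and (1). The expected charge in stage $k$ is at most a constant times
$$\frac1{P_k}+R_k^{q-1}n^{1-\alpha-\beta}P_k^{2-q}\le n^{1-\beta}+R_kn^\beta\le2R_kn^\beta .$$
Let $Y\ge0$ be the total charge in stages $k\le i$. Since $\sum_{k\le i}R_k\le2R_i$, Markov's inequality gives $Y\lesssim R_in^\beta$ with probability at least $0.95$.

*Step 3: total regret.* The events above hold together with probability at least $9/10$. On them, action $0$ is played $t_0\le\tau_i$ times, and (8) gives $(t_0-1)Q\le24R_in^\beta$. Plays of the open door have no regret. Therefore
$$\mathrm{Regret}_n\le n|V^*-v|+1+(t_0-1)Q+Y\lesssim R_in^\beta .$$
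So the algorithm is $(CR_i,\mathcal V_i)$-compatible with every member of $\mathcal C_i$, for a constant $C\ge1$.

*Step 4: a bound in expectation.* In rounds $m=1,2,\dots$, run a fresh copy of the algorithm with inputs $(n,v)$, under the test of Lemma 1 with $B=2^mn^\beta$. Stop when $n$ episodes have been played in total. Let $m_0=\lceil\log_2(5CR_i)\rceil$. By Lemma 1(b), round $m\ge m_0$ is started with probability at most $8^{-(m-m_0)}$. By Lemma 1(a), the expected regret is at most
$$n|V^*-v|+\sum_{m\ge1}8^{-(m-m_0)_+}(2^m+3)n^\beta\lesssim R_in^\beta .$$
Every decision depends on the hint and the returns only through $v-g_t$. $\blacksquare$

## B APPLICATIONS

**Proof of Corollary 1.** Take $\alpha=1/2$. We first show that the given algorithm $\mathcal A$ is $(20R(\mathcal M),\sigma/10)$-compatible with $\mathcal M$.

Let $c=v-V^*$ with $|c|\le\sigma/(10\sqrt n)$. On $\mathcal M+c$ the hint $v$ is exact. By Markov's inequality, the regret there is at most $20R(\mathcal M)n^\beta$ with probability at least $0.95$. The laws of the run on $\mathcal M$ and on $\mathcal M+c$ have divergence at most $nc^2/(2\sigma^2)\le1/200$, and hence total variation distance at most $1/20$. Regret is the same function of the policies played in both MDPs. So the regret bound holds on $\mathcal M$ with probability at least $9/10$.

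For (a), apply Theorem 1 with $L=1$ and $F_1=W_1^{1/(q-1)}$. Here $q/(q-1)=3/(2\beta+1)$ and $\gamma=(4\beta-1)/(2\beta+1)$.

For (b), take $\mathcal A_i=\mathcal A$, $R_i=20\cdot2^i$, $\mathcal V_i=\sigma/10$ and $F_i=i^2W_i$. Condition (3) holds because $\sum_ii^{-2}\le2\le F_1$. Apply Theorem 1 with the least $i\ge1$ such that $2^i\ge R(\mathcal M)$. $\blacksquare$

**Proof of Corollary 2.** Take $\alpha=\beta=1/2$. We build an informed algorithm as follows. Given $(n,v)$, run the baseline learner until the first time $\tau$ at which its shortfall $X_\tau$ is at least $6(\kappa+1)R\sqrt n$. Then run the given algorithm with $\hat G=X_\tau/\tau$ for any remaining episodes.

Suppose $|v-V^*|\le R/\sqrt n$. The hint error and the baseline's best-in-class regret each contribute at most $R\sqrt n$ to $|X_t-tG|$. By (4), the noise contributes at most $4\sqrt n$, except with probability $2e^{-8}$. So with probability at least $0.98$,
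$$|X_t-tG|\le6R\sqrt n\qquad\text{for all }t\le n .$$
On this event the first phase has regret $O(\kappa R\sqrt n)$. If that phase ends, then $\tau G\ge6\kappa R\sqrt n$, and so
$$|\hat G-G|\le\frac{6R\sqrt n}{\tau}\le\frac G\kappa .$$
The second phase then has regret at most $R\sqrt n$ with probability at least $0.95$. The combined algorithm is therefore $(O(\kappa R),R)$-compatible. Theorem 1 with $L=1$ and $F_1=\sqrt{W_1}=O(\kappa^{3/2}R)$ gives the claim. $\blacksquare$
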